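# Exact Counting without Hot Spots, with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized relaxed counters, such as the MultiCounter, make two concessions to avoid contention: their answers are approximate, and their guarantees may fail with small probability. We show that for fetch-and-increment the second concession alone is enough.

For $n$ threads and any $0<\delta\le 1/n$, we give a lock-free counter, using unbounded memory, that always hands out distinct consecutive tickets. Each operation violates real-time order with probability at most $\delta$. Against the strong adaptive adversary, the expected amortized cost is $O(\log n\log(1/\delta))$, counting both steps and memory stalls. Executions of polynomial length are therefore linearizable with high probability at cost $O(\log^2 n)$, whereas counters that are always linearizable cost $\Omega(\sqrt n)$.

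We also bound what approximation can buy against this adversary. A counter whose error is always below $k$ costs $\Omega(n/\sqrt{n+k})$. For counters with a separate read operation, the answer depends on the stall model. If reads cause stalls, polylogarithmic cost with high-probability accuracy forces error $n/\mathrm{polylog}\,n$. If they do not, we give a wait-free counter for polynomially many increments that is linearizable with high probability and has polylogarithmic worst-case cost.

## 1 Introduction

Suppose that $n$ threads draw numbered tickets from a shared dispenser. The tickets should be $1,2,3,\dots$, and a thread that asks after another has been served should receive the larger number. A single fetch-and-increment word does this, but every thread must queue at that word. Counting networks [7] spread the traffic and lose the ordering. Combining keeps the ordering and makes threads wait for each other.

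Herlihy, Shavit and Waarts [17] proved that some such defect is unavoidable. If a non-blocking linearizable counter allows at most $c$ threads to access a location at once, then some operation takes $\Omega(n/c)$ steps. Bounds of this kind [10, 11, 15] are a main reason for the interest in relaxed data structures.

The MultiCounter of Alistarh, Brown, Kopinsky, Li and Nadiradze [3] takes the relaxed route. It spreads increments over $n$ words by the two-choice rule. Under an oblivious scheduler, its reads are within $O(n\log^2 n)$ of the true count with high probability. Those authors use it as the clock of the TL2 transactional memory [9]. The resulting system is safe with high probability, but it must postdate its writes by more than the clock's error, which causes aborts.

This design leaves three questions.

- It gives up both exactness and certainty. Which of the two has to go in order to remove the hot spot?
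- An application that needs exact order gains little from a nearly linear error. Is such an error necessary?
- The analysis assumes that the scheduler ignores the threads' coins. Can a counter without hot spots withstand a scheduler that sees them?

**Contribution.** All our results concern the strong adversary. Cost means expected steps plus stalls, amortized over operations.

- We give an exact lock-free ticket counter of cost $O(\log n\log(1/\delta))$, for any $0<\delta\le1/n$ (Theorem 6.1). Stalls caused by reads are included. Each operation is out of order with probability at most $\delta$, however long the counter has been running. To our knowledge, this is the first non-blocking counter of polylogarithmic cost that is linearizable with high probability under adversarial scheduling. It uses unbounded memory and is not wait-free.
- It yields an exact clock for TL2. It also yields an exact FIFO queue, for workloads that keep at least $n$ items queued (Section 7.2). Both hold with high probability.
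- Exactness is the wrong thing to give up. If the error must always stay below $k$, the cost is $\Omega(n/\sqrt{n+k})$, so constant cost needs quadratic error. For $k\le n$ and $2^{-\sqrt n}\le\delta\le n^{-2}$, allowing error $k$ improves on our counter by at most a factor $O(\log n\log\log(1/\delta))$ (Corollary 8.3).
- A separate read operation is what can force relaxation. If reads cause stalls, error $k\le n$ with failure probability $\delta\le 1/(16n)$ costs $\Omega(\sqrt{n/k})$ (Theorem 8.4). If they do not, a wait-free counter for a bounded number of increments can again be exact with high probability (Theorem 7.1).

For exact counters, and any constant $c\ge2$, the picture is as follows.

| Object | Stalls caused by | $\delta=0$ | $\delta=n^{-c}$ |
|---|---|---|---|
| Fetch-and-increment | all steps | $\Omega(\sqrt n)$ | $O(\log^2 n)$ |
| Read and increment (at most $n^c$ increments) | non-read steps | $\Omega(\sqrt n)$ | $O(\log^4 n)$, worst case |
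| Read and increment | all steps | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |

**Techniques.** We start from the fetch-and-increment tree of Alistarh, Aspnes, Censor-Hillel, Gilbert and Zadimoghaddam [2]. Each node sends a fixed number of operations to the left and the rest to the right. A doorway bit keeps latecomers from going left, and this bit is the hot spot.

We replace it by an array that arriving operations sample, as in a probabilistic quorum system [22]. The difficulty is to close such a door. The adversary can suspend any writer, and can delay a sample until the sampled cell has been written, so a thread's own samples are poor evidence that the door is closed.

We instead hand out the cells of the door through a renaming network. A large output of that network proves, with certainty, that most of the door has been written. The operations that filled the left subtree pay for this work. The only possible failure is then that a latecomer's fresh samples all miss, and the scheduler cannot make this more likely.

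The main lower bound extends the covering argument of [17]. The adversary cannot predict the path of a randomized operation, so it covers a random set of locations and pays for the chance of having guessed the path.

## 2 Related Work

**Contention.** We use the stall measure of Dwork, Herlihy and Waarts [10]. For deterministic linearizable counters, Hendler and Shavit [15] proved an $\Omega(\sqrt n)$ worst-case bound on steps plus stalls. Ellen, Hendler and Shavit [11] raised this to $\Omega(n)$, even when reads cause no stalls. The case $k=1$, $\delta=0$ of our lower bound is an amortized form of the argument in [15, 17]. What we add is the dependence on $k$ and $\delta$.

Earlier ways around these bounds use waiting [17] or restrict the scheduler. Counting networks are linearizable under timing assumptions [21]. Recently, Bender et al. [8] obtained always-linearizable registers, compare-and-swap, fetch-and-increment and counters with polylogarithmic latency. They assume a roughly synchronous stochastic scheduler and reads that cause no contention. We need neither assumption for fetch-and-increment, but we accept a failure probability.

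**Step-Efficient Exact Objects.** Polylogarithmic step complexity is known for bounded counters [4], fetch-and-increment [2, 12] and queues [24]. Each of these constructions has a root location at which all threads can collide. We build on [2] and [4]. Random quorums have also been used to implement registers that return stale values with small probability [19].

**Relaxed Data Structures.** Henzinger et al. [16] formalized deterministic relaxations, and [3] introduced distributional linearizability for randomized ones. Later work sharpened the analysis of two-choice allocation with stale information [20] and of the sequential MultiQueue [25]. The errors of these structures remain at least linear in the number of words or queues used.

## 3 System Model

**Asynchronous Shared Memory.** Threads $P_1,\dots,P_n$, with $n\ge2$, share countably many locations with fixed initial values. A *step* applies one atomic primitive to one location. Our algorithms use reads, writes and test-and-set, and our lower bounds allow any primitive.

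After an invocation, and after each step, a thread flips private coins and either returns or fixes its next step. In the latter case it is *poised* on the location of that step. Logarithms are to base 2.

**The Strong Adversary.** The adversary decides which operations are invoked and which thread steps next. It sees the whole past, including the steps that threads are poised to take, but not future coins. It may be randomized, and it may suspend threads forever.

**Stalls and Cost.** Under *full contention*, a step on a location gives one stall to every other thread poised there. Under *write contention*, only non-read steps do so. The *cost* of an execution is its number of steps plus stalls. An implementation has *amortized cost* $L\ge1$ if, for every $M$, every adversary that invokes at most $M$ operations produces expected cost at most $LM$.

**Shared Objects.** A *ticket counter* has one operation, whose $i$th call returns $i$. A *readable counter* has an Increment operation, which returns nothing, and a Read operation, which returns the number of earlier increments.

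## 4 The Ticket Counter Algorithm

**Renaming Networks.** Take a sorting network of width $w$ and place a test-and-set bit at each comparator [2]. A *traversal* starts on a given input wire. At each comparator it applies test-and-set, taking the lower-numbered outgoing wire if it wins and the other wire if it loses. It returns the number of the output wire it reaches.

We use networks of depth $O(\log w)$, which exist for every $w\ge 2$ by the theorem of Ajtai, Komlós and Szemerédi [1].

**Description.** The building block is a *gate* of size $\ell$. Each call presents a *badge* in $\{1,\dots,2\ell\}$, and no badge is presented twice. The gate sends $\ell$ calls left and the rest right, giving each a new badge. The array $D$ is its *door*. All bits are initially $0$, and $r=\lceil\log(2n/\delta)\rceil$.

```
Algorithm 1: A gate of size ℓ.
Shared: renaming networks A (width 2ℓ) and B (width 4ℓ); bits D[1..2ℓ]

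function Enter(b)
    repeat r times: choose a fresh uniform cell of D and read it  // probes
    if every probe returned 0:
        a ← A.traverse(b)
        if a ≤ ℓ: return (left, a)
    loop                                                   // closing loop
        e ← B.traverse(b)
        if e > 2ℓ: return (right, e − 2ℓ)
        D[e] ← 1
        b ← 2ℓ + e
```

Let $N$ be the least power of two with $N\ge n$. Block $j\ge0$ consists of the tickets $jN+1,\dots,(j+1)N$. A *spine gate* $G_j$ admits operations to block $j$, and a binary tree of gates distributes them within it. Each thread remembers its place on the spine between operations.

```
Algorithm 2: The ticket counter, code for thread P_i.
Shared: gates G_0, G_1, ... of size N;
        a gate T[x,ℓ] of size ℓ, for ℓ = 1,2,4,...,N/2 and x a multiple of 2ℓ
Persistent local variables: j ← 0, b ← i

function Ticket()
    loop
        (side, a) ← G_j.Enter(b)
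        if side = left: exit loop
        j ← j + 1;  b ← i
    b ← N + a                        // badge for the next call to G_j
    x ← jN
    for ℓ = N/2, N/4, ..., 1:
        (side, a) ← T[x,ℓ].Enter(a)
        if side = right: x ← x + ℓ
    return x + 1
```

**Relation to Counting Networks.** Without the doors, a newly invoked operation could overtake a suspended one inside $A$ and take its place on the left, even after a larger ticket had been returned. Counting networks fail to be linearizable for the same reason. The door diverts the newcomer, so the place stays reserved for an older operation.

## 5 Linearizability with a Failure Probability

To compare exact and relaxed counters, we use a tail-bound form of the guarantee studied in [3].

**Definition 5.1.** Let $k\ge1$ be an integer. A history is *$k$-linearizable* if its completed operations, with some of its pending ones, can be ordered so that:

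- the order of non-overlapping operations is respected; and
- each returned value differs by less than $k$ from the value required by the sequential specification.

An implementation is *$(k,\delta)$-linearizable* if, for every $M$ and every adversary invoking at most $M$ operations, the history is $k$-linearizable with probability at least $1-M\delta$.

We make two remarks.

1. A $1$-linearizable history is linearizable in the usual sense [18]. The case $\delta=0$ includes the deterministic relaxations and randomized algorithms that never fail.
2. The adversary chooses the invocations, so it can simulate any client. A safety property that a client has in all executions over an atomic counter therefore holds over a $(1,\delta)$-linearizable one, except with probability $M\delta$. We do not claim strong linearizability [14].

## 6 Analysis of the Ticket Counter

This section proves our main result.

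**Theorem 6.1.** *Let $0<\delta\le1/n$. Against the strong adversary, Algorithm 2 has the following properties.*

1. *In every execution the tickets are distinct. Whenever $M$ operations have been invoked and none is pending, the tickets returned are exactly $1,\dots,M$.*
2. *Conditioned on any execution preceding its invocation, an operation returns a ticket smaller than one returned in that execution with probability at most $\delta$. The counter is $(1,\delta)$-linearizable.*
3. *The counter is lock-free. Every execution with $M$ invocations has $O(M\log n\log(1/\delta))$ steps, and the amortized cost under full contention is $O(\log n\log(1/\delta))$.*

### 6.1 Notation and Background

We need one fact about renaming networks, due to [2]. We include its short proof.

**Lemma 6.2.** *Suppose traversals use distinct input wires. Then each comparator is accessed at most twice, the outputs are distinct, and an output is at most the number of traversals begun when it is returned. If $c$ traversals have begun and all have finished, their outputs are exactly $1,\dots,c$.*

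*Proof.* By induction on depth, each wire segment carries at most one traversal. Suppose all traversals have finished. Label a segment $0$ if it was used and $1$ otherwise.

A lone traversal at a comparator leaves on the lower-numbered wire, and two traversals use both wires. The labels are therefore those computed by the sorting network, so the zeros end on wires $1,\dots,c$. For an arbitrary moment in an execution, let the traversals begun so far finish, and apply this conclusion. ∎

### 6.2 A Single Gate

**Lemma 6.3.** *Suppose $c$ calls with distinct badges are made to a gate of size $\ell$.*

1. *If all have returned, the calls that went left have exactly the new badges $1,\dots,\min(c,\ell)$. The calls that went right have exactly the badges $1,\dots,c-\ell$, and there are none if $c\le\ell$.*
2. *Calls are wait-free, and together they take $O(c(r+\log 2\ell))$ steps. Each cell of $D$ is written at most once.*
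3. *Once any call has returned right, more than half of the cells of $D$ hold $1$.*

*Proof.* The inputs to $A$ are distinct. So are those to $B$, by induction on time: a call first uses its badge, which is at most $2\ell$, and later uses $2\ell+e$ for an output $e$ that no other traversal received. Lemma 6.2 thus applies to both networks. In particular, each cell is written at most once, and a call runs the loop at most $2\ell+1$ times.

Let all calls finish, and let $c'$ of them traverse $A$. The first call to enter the loop, if there is one, found $D$ entirely zero. It must therefore have received an output above $\ell$ from $A$.

- If $c'\le\ell$, no call enters the loop. The door stays zero, $c'=c$, and all calls go left with badges $1,\dots,c$.
- If $c'>\ell$, exactly $\ell$ calls go left, with badges $1,\dots,\ell$. The other $z=c-\ell$ calls enter the loop, where $1\le z\le\ell$. Each receives exactly one output above $2\ell$ from $B$. The outputs of $B$ form an initial segment, so they are $1,\dots,2\ell+z$.

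This proves part 1. In the second case there are $2\ell+z<2c$ traversals of $B$ and $2\ell<2c$ writes, which gives part 2.

For part 3, consider the moment when a call returns right. Its last output exceeded $2\ell$, so at least $2\ell+1$ traversals of $B$ have begun. At most $\ell$ calls have entered the loop. Hence at least $\ell+1$ of these traversals are not the latest traversal of their call. Each of those was followed by a completed write, and these writes went to distinct cells. ∎

A door that is more than half set stays so. A probe drawn afterwards picks a cell already holding $1$ with probability above $1/2$, and delaying the probe cannot change its result. This gives the following.

**Corollary 6.4.** *Suppose a call to a gate begins after some call to that gate has returned right. Conditioned on everything before it begins, it goes left with probability at most $2^{-r}$.*

### 6.3 Main Argument

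**Lemma 6.5.** *No gate of Algorithm 2 receives an out-of-range or repeated badge, and part 1 of Theorem 6.1 holds.*

*Proof.* We use induction on time. By Lemma 6.3(1), applied after letting pending calls finish, the badges that a gate of size $\ell$ issues on either side are distinct and at most $\ell$.

A tree gate receives its badges from one side of its parent, whose size is twice its own. At $G_j$, thread $P_i$ presents badge $i\le N$ on its first call only. Each later call presents $N+a$, where $a$ is the badge issued to that thread's previous call, which went left. So all badges are in range and distinct.

A gate of size $1$ sends at most one call to each side, so tickets are distinct.

Now suppose no operation is pending. If $G_{j+1}$ has been called, some call went right at $G_j$, so block $j$ received exactly $N$ operations. Likewise, if a tree gate sent any call right, it sent exactly $\ell$ left. The tickets therefore form an initial segment. ∎

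**Lemma 6.6.** *An execution with $M$ invocations makes at most $M(2+\log N)$ gate calls and $O(M\log n\log(1/\delta))$ steps.*

*Proof.* Let the pending gate calls finish, without starting new ones. Each operation makes at most $\log N$ calls to tree gates, and goes left on the spine at most once.

A spine gate that sent any call right has sent $N$ calls left, so there are at most $M/N$ such gates. Each thread goes right at each of them at most once. Thus at most $nM/N\le M$ spine calls go right.

This bounds the number of calls. The step bound follows from Lemma 6.3(2), since $r+\log 2N=O(\log(1/\delta))$. ∎

**Lemma 6.7.** *Let $S$ be the bound on steps in Lemma 6.6. Under full contention, the expected number of stalls is at most $2S$.*

*Proof.* Call a step that a thread has become poised to take an *access*. There are at most $S$ accesses, since the execution can be extended to perform them all. Two accesses *overlap* if they are poised on the same location at the same time. Each stall arises from an overlapping pair, and each pair causes at most one stall.

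A comparator has at most two accesses, and a door cell has at most one write. So at most $S$ overlapping pairs involve something other than two probes.

Charge a pair of probes to the one drawn later. When a probe of a gate of size $\ell$ is drawn, fewer than $2\ell$ other calls are poised on its door. The probe is uniform over $2\ell$ cells, so its expected charge is below $1$, conditioned on the past. There are at most $S$ probes. ∎

Call an operation *inverted* if its ticket is smaller than one returned before its invocation.

**Lemma 6.8.** *Conditioned on any execution preceding its invocation, an operation $q$ is inverted with probability at most $\delta$.*

*Proof.* Let $C$ be the configuration just before $q$ is invoked. Let $p$ be the operation with the largest ticket returned so far; if there is none, $q$ cannot be inverted. Let $\mathcal G$ consist of:

- the tree gates at which $p$ went right; and
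- the spine gates that, in $C$, have a pending call and have already sent some call right.

This set is determined by $C$, and $|\mathcal G|\le\log N+n-1\le2n$.

Suppose $q$ receives a smaller ticket than $p$. If the two tickets are in the same block, then at the gate where their paths separate, $p$ went right and $q$ went left. That gate is in $\mathcal G$.

Otherwise $q$ went left at a spine gate $G_j$ where the thread of $p$ had already gone right. If $G_j$ had no pending call in $C$, Lemma 6.3(1) shows that it had issued all $N$ of its left badges, and $q$ could not go left. So $G_j\in\mathcal G$.

In both cases $q$ goes left at a gate of $\mathcal G$. It calls each gate at most once. By Corollary 6.4, the probability is at most $2n\cdot2^{-r}\le\delta$. ∎

**Endgame.** Lemma 6.5 gives part 1 of Theorem 6.1. Lemmas 6.6 and 6.7 give the bounds in part 3. They also give lock-freedom: if only finitely many operations complete, only finitely many are invoked, so only finitely many steps occur.

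For part 2, take an adversary that invokes at most $M$ operations, and extend its execution by completing all pending operations. By Lemma 6.8, with probability at least $1-M\delta$ none is inverted. Ordering the operations by ticket is then a linearization, by Lemma 6.5. Prefixes of a linearizable history are linearizable, which completes the proof. ∎

A slowly growing number of probes protects an entire infinite execution.

**Corollary 6.9.** *For any $0<\varepsilon<1$, there is a lock-free ticket counter whose entire execution is linearizable with probability at least $1-\varepsilon$ against the strong adversary. Under full contention, $M$ operations have expected cost $O(M\log n\log(nM/\varepsilon))$.*

*Proof.* The gate $G_j$ and the tree gates of block $j$ receive at most $K=N(2+\log N)$ calls in total. Give these gates $r_j=\lceil\log(2K(j+1)^2/\varepsilon)\rceil$ probes.

An inversion requires a call that goes left despite the hypothesis of Corollary 6.4. The probability that this ever happens is at most $\sum_{j\ge0}K2^{-r_j}<\varepsilon$. With $M$ invocations, only blocks $j\le M/N$ are reached, so Lemmas 6.6 and 6.7 apply with $r=O(\log(nM/\varepsilon))$. ∎

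## 7 Readable Counters, Queues and Clocks

### 7.1 A Wait-Free Readable Counter

When reads cause no stalls, we can support the interface of the MultiCounter exactly, with worst-case bounds.

**Theorem 7.1.** *Let $m\ge n$ and $0<\delta\le1/m$. There is a wait-free $(1,\delta)$-linearizable readable counter that supports $m$ increments and any number of reads. Under write contention, each operation incurs $O(\log^2 n\,\log m\,\log(1/\delta))$ steps and stalls in every execution.*

*Proof.* A *switch* is a bit, initially $0$, with operations Set (write $1$) and Test (read). Aspnes, Attiya and Censor-Hillel [4] give a deterministic wait-free linearizable counter for $m$ increments, built as a tree of bounded max registers, each of which is a tree of switches. An operation accesses at most $\beta=O(\log n\log m)$ switches. This bound comes from the depths of the trees, so it holds whatever the switches return, provided sums are capped at $m$. It remains to implement a switch.

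For each $w=N,N/2,\dots,1$, use a bit array $F_w[1..w]$. For $w\ge2$, also use a renaming network $R_w$ of width $w$. Put $r=\lceil\log(\beta/\delta)\rceil=O(\log(1/\delta))$.

```
Algorithm 3: A switch, code for thread P_i.

function Raise()     // returns at once if P_i has already run it on this switch
    a ← i
    for w = N, N/2, ..., 1:
        F_w[a] ← 1
        if w = 1: return
        a ← R_w.traverse(a)
        if a > w/2: return

function Set():   Raise()

function Test()
    read r fresh uniform cells of each array F_w
    if all returned 0: return 0
    Raise(); return 1
```

By Lemma 6.2 and induction, the threads reaching level $w$ hold distinct indices in $\{1,\dots,w\}$. So each location receives at most two non-read steps, and each step suffers at most two stalls. A switch operation takes $O(r\log n+\log^2 n)$ steps, which gives the stated cost.

Let $\tau$ be the first time a Raise returns, and let $w$ be the level at which it does so. If $w\ge2$, more than $w/2$ traversals of $R_w$ have begun, each after writing its own cell of $F_w$. If $w=1$, the only cell of $F_1$ has been written. Either way, some array is more than half set from time $\tau$ on. A Test invoked after $\tau$ therefore returns $0$ with probability at most $2^{-r}$.

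If no Test does so, the switch's history is linearizable, as follows.

- Place each Test that returns $0$ at its invocation, which precedes $\tau$.
- If $\tau$ exists, the first write to an array was made by a Set, because a Test writes only after reading a $1$. That Set was invoked before $\tau$ and did not return before $\tau$. Place it at $\tau$.
- Place every other completed operation at its response, which is no earlier than $\tau$, breaking a tie in favor of that Set.

An execution of $M$ counter operations contains at most $M\beta$ Tests. With probability at least $1-M\delta$, all switches are thus linearizable. By the locality of linearizability [18], so is the counter. ∎

### 7.2 Application to Queues and Clocks

**Description.** The queue analysis in [3] assumes that dequeues never find a queue empty. Under a similar assumption, the rank error can be removed.

We use the infinite-array queue described by Morrison and Afek [23], with two copies of Algorithm 2, Tail and Head. Each array slot has an item field and a test-and-set bit.

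- An Enqueue draws a ticket from Tail, writes its item in that slot, and applies test-and-set. It returns if it wins and retries otherwise.
- A Dequeue draws a ticket from Head and applies test-and-set in that slot. It returns the slot's item if it loses and retries otherwise.

**Corollary 7.2.** *Let $0<\delta\le1/n$. Suppose that, whenever a Dequeue is invoked, the completed Enqueues outnumber the invoked Dequeues, including this one, by at least $n$. If at most $M$ queue operations are invoked, then with probability at least $1-6M\delta$ the history is that of a linearizable FIFO queue and makes at most $5M$ ticket calls.*

Each ticket call is followed by $O(1)$ steps on a slot that at most two threads ever touch. So, outside the failure event, the queue's cost is that of $O(M)$ ticket calls.

*Proof.* First suppose that the counters are atomic, and let $h$ be the number of tickets drawn from Head. Call a slot *filled* if an Enqueue has won its bit. A Dequeue that draws a filled slot never draws again, so the filled slots up to $h$ number at most the invoked Dequeues. Hence, from the first Dequeue invocation on,

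$$\text{at least } n \text{ filled slots have index greater than } h. \tag{$*$}$$

Linearize each operation whose last slot is filled at its last ticket draw. Enqueues then occur in slot order, and so do Dequeues. By $(*)$, each slot is drawn from Tail before it is drawn from Head. This is a FIFO linearization.

Suppose an Enqueue attempt fails at slot $t$. Then $h\ge t$, so by $(*)$ there are $n$ filled slots above $t$. All of them lie below any ticket that this thread draws from Tail later. Different failures of one thread thus account for disjoint sets of $n$ filled slots.

At most $M$ slots are filled, so each thread fails at most $M/n$ times. There are therefore at most $2M$ Enqueue attempts. Each failed Dequeue attempt uses a different slot already drawn from Tail, so there are at most $3M$ Dequeue attempts.

Now use Algorithm 2, and stop the execution if ticket call number $5M+1$ is invoked. By Lemma 6.8, both counters are linearizable except with probability $(5M+1)\delta\le6M\delta$. When they are, the argument above applies, and the stop never occurs. ∎

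**Clocks.** In TL2 [9], replace both reading and incrementing the global clock by drawing a ticket. Except with probability $M\delta$ over $M$ draws, the result is an execution of TL2 with an atomic clock and some extra increments. TL2 tolerates these, since its own transactions may increment the clock and then abort. As in [3], safety holds with high probability. Unlike there, writes need not be postdated, and the scheduler may be adaptive.

## 8 Lower Bounds

Both lower bounds suspend threads on a few locations and then release them.

**Lemma 8.1.** *If $s$ threads are poised on at most $b$ locations and each then takes one step, the cost under full contention is at least $s^2/(2b)$. The same holds under write contention if none of these steps is a read.*

*Proof.* A location with $a$ of the threads contributes $a$ steps and at least $a(a-1)/2$ stalls, so at least $a^2/2$ in all. Apply the Cauchy–Schwarz inequality. ∎

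### 8.1 The Price of Certainty

**Theorem 8.2.** *Consider a $(k,\delta)$-linearizable ticket counter or readable counter with amortized cost $L$ under write contention. Put $u=n+2k$. Then*

$$L>\frac{n-1}{\sqrt{128\,u}}\qquad\text{or}\qquad \delta\ \ge\ \frac1{3u}\left(\frac{n-1}{46\,uL}\right)^{8L}.$$

*Only executions with at most $u$ operations are used.*

*Proof.* Set

$$s=n-1,\qquad \Lambda=8uL,\qquad b=\frac{s^2}{2\Lambda},\qquad \rho=\frac{b}{16\Lambda}=\frac{s^2}{2048\,u^2L^2}.$$

Assume that the first alternative fails, which means that $4L\le b/2$. We may also assume $\delta\le1/4$, as otherwise the second alternative holds. Below, an *increment* is a ticket draw or an Increment, according to the object.

**The observer.** Let $P_n$ run alone from the initial configuration and perform one ticket draw or one Read. The correct answer is $y_0=1$ or $y_0=0$, respectively.

Call its coin sequence *good* if it returns within $4L$ steps and its answer is less than $y_0+k$. By Markov's inequality and $\delta\le1/4$, the coins are good with probability at least $1/2$. Let $Q$ be the set of locations it accesses.

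**The adversary.** Put each location in a set $H$ independently with probability $\rho$. In a first phase, run $P_1,\dots,P_s$ one at a time. Each performs increments until it is poised to take a non-read step on a location of $H$. It is then *parked*, and the next thread starts.

The phase *succeeds*, and ends, as soon as $2k$ increments have completed. The adversary then runs the observer alone. If instead all $s$ threads are parked, the phase ends with each of them taking one step. At most $2k+s+1=u$ operations are invoked.

**The phase usually succeeds.** Fix good coins for the observer, and condition on $Q\subseteq H$. This event has probability at least $\rho^{4L}$. The conditioned first phase is itself a legal adversary, so its expected cost is at most $uL$. Its cost is therefore at least $\Lambda$ with probability at most $1/8$.

Suppose the phase costs less than $\Lambda$ and does not succeed. Then all $s$ threads were parked. By Lemma 8.1 they occupied more than $b$ locations. Since $|Q|\le b/2$, more than $b/2$ of these lie in $H\setminus Q$.

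Reveal whether a location outside $Q$ belongs to $H$ only when a thread first becomes poised to take a non-read step there. In the case under consideration, every revealed location is accessed during the phase, so fewer than $\Lambda$ are revealed. Among the first $\lfloor\Lambda\rfloor$ revealed locations, the expected number in $H$ is at most $\rho\Lambda=b/16$. By Markov's inequality, this case has probability at most $1/8$.

The conditioned phase thus succeeds with probability at least $3/4$.

**The violation.** After a successful phase, no location of $Q$ has been modified. The observer repeats its solo run and returns less than $y_0+k$. But $2k$ increments completed before it began, so every admissible order requires an answer of at least $y_0+2k$. The history is not $k$-linearizable. Hence

$$u\delta\ \ge\ \tfrac12\cdot\rho^{4L}\cdot\tfrac34 .$$

Since $2048<46^2$, the second alternative follows. ∎

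**Corollary 8.3.** *For either kind of counter, under either stall model:*

1. *If $\delta=0$, then $L=\Omega(n/\sqrt{n+k})$.*
2. *If $k\le n$ and $0<\delta\le n^{-2}$, then $L=\Omega(\min\{\sqrt n,\ \lambda/\log\lambda\})$, where $\lambda=\log(1/\delta)$.*

*Proof.* Full contention costs at least as much as write contention, so Theorem 8.2 applies to both. For $\delta=0$ its second alternative is impossible.

For part 2, we have $u\le3n$. The first alternative gives $L=\Omega(\sqrt n)$. The second gives $\lambda\le\log(9n)+8L\log(276L)$, and $\log n\le\lambda/2$ yields the claim. ∎

### 8.2 The Price of Reading

A ticket draw that is suspended still holds a place in the order, and later draws can move past it. A suspended Read changes nothing, so every later Read must find the same evidence. When reads cause stalls, this forces relaxation.

**Theorem 8.4.** *Let $k\le n$ and $\delta\le1/(16n)$. A $(k,\delta)$-linearizable readable counter has amortized cost $L\ge\sqrt{(n-1)/(32k)}$ under full contention.*

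*Proof.* Let $s=n-1$. We compare two experiments.

In the first, $P_n$ performs $2k$ increments alone, accessing a set $W$ of locations. Then $P_1,\dots,P_s$ in turn each invoke a Read, and run until they return or are poised on $W$. The experiment stops if a Read returns. If all $s$ readers become poised on $W$, each takes one more step.

In the second, no increments occur. The adversary samples $W$ by simulating $P_n$ privately, and treats the readers in the same way.

Couple the experiments by using the same $W$ and the same coins for the readers. Until they reach $W$, the readers behave identically in both.

If a Read returns $y$ without reaching $W$, then $|y-2k|\ge k$ or $|y|\ge k$, so one of the two histories is not $k$-linearizable. The experiments invoke at most $3n$ and $n$ operations. This event therefore has probability at most $4n\delta\le1/4$. A Read runs forever with probability zero, because the expected cost is finite. Also $\mathbb E|W|\le2kL$, so $|W|>8kL$ with probability at most $1/4$.

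With probability at least $1/2$, all $s$ readers are thus poised on at most $8kL$ locations. Applying Lemma 8.1 in the second experiment gives

$$sL\ \ge\ \frac12\cdot\frac{s^2}{16kL},$$

which is the claim. ∎

## 9 Conclusions and Future Work

The known barriers to low-contention fetch-and-increment depend on requiring correctness with certainty. A polynomially small failure probability reduces the amortized cost from $\Omega(\sqrt n)$ to $O(\log^2 n)$, with exact tickets and against the strong adversary. Against that adversary, a nearly linear error like the MultiCounter's is necessary at polylogarithmic cost if the counter has a separate read operation and reads cause stalls.

Several limitations remain.

- Algorithm 2 can starve a thread, and a single operation may have to close a door alone. We do not know whether polylogarithmic worst-case cost is possible under full contention.
- It uses $O(\log^2 n)$ fresh bits per ticket, in blocks of $N$ tickets, and we do not reclaim them.
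- The networks of [1] have large constants. Batcher's networks [6] avoid these, at cost $O(\log n\,(\log^2 n+\log(1/\delta)))$. We have not measured performance.
- For $2^{-\sqrt n}\le\delta\le n^{-2}$, our upper and lower bounds for tickets differ by a factor $O(\log n\log\log(1/\delta))$. Our lower bounds do not apply to oblivious schedulers, and those of [5] concern different cost measures.

The most interesting next question is whether priority queues, the main use of relaxation in practice [13], can also trade their rank error for a small failure probability.
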